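# ENTROPY OVER LOG n: MATCHING BOUNDS FOR LEARNING-AUGMENTED RANGE SEARCH WITH STORED SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The learning-augmented skip quadtree `LASQ` answers approximate range-sum queries in linear space, at an expected cost governed by an entropy $H$ of the workload's *critical cubes*. We ask how small a function of $H$ this cost can be when the approximation parameter $\varepsilon$ is not hidden in the constants.

We consider balls and simplices with word-size integer coordinates, in fixed dimension $d$ and with $n\ge\varepsilon^{-2d(d+2)}$ points. A linear-space word-RAM structure using the same predictions achieves expected query time $O(1+H/\log n)$ and worst-case time $O(\varepsilon^{1-d})$. We prove a matching $\Omega(1+H/\log n)$ lower bound for the worst workloads of each entropy, in two restricted models that contain both structures and know the workload exactly. For simplices, the bound holds in the semigroup model. For balls, it holds for schemes that combine weights of arbitrary regions with bounded net multiplicity and inspect quadtree cells wherever the combination is wrong. For balls in the semigroup model, we obtain it up to a factor $\log(2+H/\log n)$ when $H\le\varepsilon^{(1-d)/2}\log n$. As a by-product, exact simplex range searching with linear storage needs $\Omega(n^{1-1/d})$ semigroup operations, which removes a logarithmic factor from Chazelle's 1989 bound.

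## 1 INTRODUCTION

A spatial index summarizes the data in a query region by combining a few precomputed totals. When points near the boundary may be counted either way, linear space suffices for query time $O(\log n+\varepsilon^{1-d})$ (Arya & Mount, 2000; Eppstein et al., 2005). This guarantee is the same for popular and unpopular regions.

Anonymous (2027) makes it sensitive to the workload. A query is resolved at $O(\varepsilon^{1-d})$ critical cubes of a quadtree, and `LASQ` receives a prediction $\hat f_u$ of the probability $f_u$ that cube $u$ is critical. For fixed $\varepsilon$, its expected cost is $O(1+H_n(f,\hat f))$, where

$$H_n(f,\hat f)=\sum_u f_u\min\{\log(1/\hat f_u),\ \log n\}.$$

That paper gives no lower bound. For a dictionary, Shannon's theorem would supply one. Here the frequencies can sum to about $\varepsilon^{1-d}$, so $H_n(f,f)$ can reach $\varepsilon^{1-d}\log n$, while the subset cut out by a ball carries only $O(\log n)$ bits. Information theory therefore says little about most of the range of this entropy.

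In this paper, we show that on integer inputs the entropy can be divided by $\log n$, and that in two models of stored sums nothing more can be gained. Since the whole gain is one logarithm, the lower bounds must avoid the logarithmic losses that are usual in range searching.

### 1.1 Contributions

The first three results assume integer coordinates, linear space and $n\ge\varepsilon^{-2d(d+2)}$.

- **A faster structure.** Ball and simplex queries take expected time $O(1+H_n(f,\hat f)/\log n)$ on a word RAM, and time $O(\varepsilon^{1-d})$ whatever the predictions (§ 3).
- **Matching lower bounds.** For every $h\le\varepsilon^{1-d}\log n$, some workload of entropy at most $h$ costs $\Omega(1+h/\log n)$. This holds for balls against *region schemes* and for simplices against *semigroup schemes* (§ 2.3, Theorem 10).
- **The value of a query log.** With $2\le M\le\sqrt n$ training queries in place of predictions, the optimal cost in those two settings is $\Theta(1+h/\log M)$ for $h\le\varepsilon^{1-d}\log M$ (Theorem 16).
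- **Exact range searching.** With storage $m\ge n$, simplex range searching needs $\Omega\big(n/(m^{1/d}\log(2m/n))\big)$ semigroup operations (Theorem 17). This is tight for $m=O(n)$, answering a question of Afshani & Cheng (2023).

### 1.2 Related work

**Approximate range searching.** Arya & Mount (2000) show that $\varepsilon^{1-d}$ is optimal for partition trees. That model excludes tables of answers, which are the source of our speed-up. For balls in the semigroup model, Arya et al. (2006) obtain exponent $d/2-O(1)$ in general, and $d-O(1)$ for integral semigroups with convex generators. Larsen & Nguyen (2012) treat approximate simplex reporting on a pointer machine. These bounds are not stated in terms of critical cubes or their entropy.

**Exact range searching.** For simplices, Chazelle (1989) proves $\Omega(n/\sqrt m)$ in the plane and $\Omega(n/(m^{1/d}\log n))$ for $d\ge3$. Matoušek (1993) achieves $O(n^{1-1/d})$ in linear space. Afshani & Cheng (2023) close the linear-space gap for pointer-machine reporting and leave the semigroup case open. Our simplex bound follows Chazelle's volume argument with a different point set. For halfspaces, Arya et al. (2012) prove $n^{1-2/(d+1)}$ for general semigroups in linear space, up to logarithmic factors.

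**Distribution-sensitive search.** Spending extra space on likely queries and falling back on a worst-case structure is the idea of odds-on trees (Bose et al., 2010). Bose et al. (2016) beat the entropy on a word RAM for predecessor search. Our removal of the additive $\log n$ is a direct use of constant-time prefix search (Alstrup et al., 2001; Belazzougui et al., 2010).

**Techniques.** The bound for region schemes draws on spectral lower bounds (Chazelle, 1998) and on finite differencing from discrepancy theory (Chazelle et al., 1995). Barron (1993) proves related bounds on approximation by linear subspaces. The semigroup bound for balls uses a curved version of the grid in Afshani & Cheng (2023) and the monotonicity argument of Minty (1962).

## 2 PRELIMINARIES

### 2.1 Problem statement

**Assumption 1** (Conventions). The dimension $d\ge2$ is fixed, $\varepsilon\in(0,1)$, and $n\ge\varepsilon^{-2d(d+2)}$. Lower bounds allow storage $\rho n$ for an arbitrary constant $\rho\ge1$. Hidden constants depend on $d$ and $\rho$, never on $\varepsilon$. Logarithms are binary, and $[L]=\{0,\dots,L-1\}$.

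**Assumption 2** (Integer input). The input is a set $S$ of $n$ points in $[0,1)^d$ with nonnegative weights. Coordinates and radii are integer multiples of $2^{-b}$. They, the weights and $\varepsilon$ each fit in $O(1)$ words of at least $\log n$ bits. Arithmetic, integer square roots, most significant bits and bit interleaving take constant time. Our hard instances have $b=O(\log n)$.

**Definition 3** (Query). A query is a closed ball or a closed, possibly degenerate, simplex $R$. Let $w$ be half its diameter and $R^+=\{x:\operatorname{dist}(x,R)\le\varepsilon w\}$. The *annulus* is $R^+\setminus R$. An answer is correct if it lies between the weights of $S\cap R$ and $S\cap R^+$.

### 2.2 Critical cubes and their entropy

We use the notions of Anonymous (2027). Dyadic cubes are half-open. The cubes of the compressed quadtree $Q_0$ are the root and all dyadic cubes with at least two nonempty quadrants. Its leaves are the points of $S$.

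**Definition 4** (Critical cubes). A node is *in* if it lies in $R^+$. Otherwise it is *stabbing* if it meets $R$ and *out* if it does not. A stabbing cube $u$ is *critical* if no stabbing child contains $u\cap R^+$. We write $K(R)$ for the set of critical cubes.

For a stabbing cube $y$, let $\operatorname{crit}(y)$ be the smallest stabbing cube containing $y\cap R^+$. By minimality, it is critical. Every query has at most $C=O(\varepsilon^{1-d})$ critical cubes (Lemma 11).

**Definition 5** (Frequencies). A *workload* is a distribution on queries. Its frequencies are $f_u=\Pr[u\in K(R)]$ and its *entropy* is $H_n(f,f)$. *Predictions* are numbers $\hat f_u\in[0,1]$ with $\sum_u\hat f_u\le C$.

### 2.3 Models for the lower bounds

In both models, the stored sets may depend on the point locations and on the workload, but not on the weights. Deciding which sets to use is free. A scheme may be randomized but must always be correct.

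**Definition 6** (Semigroup scheme). A semigroup scheme with storage $m$ stores the weights of $m$ nonempty subsets of $S$, called *generators*. It answers $R$ with generators that lie in $R^+$ and cover $S\cap R$. The cost is one plus the number of generators used.

This is the standard model (Chazelle, 1989). Allowing the generators to overlap only strengthens our lower bounds.

For the second model, take a quadrant of a cube of $Q_0$ and remove the child cube in that quadrant, if there is one. Call the result an *atom*. The atoms partition the root, and each holds at most one point.

**Definition 7** (Region scheme). A region scheme with storage $m$ stores the weights of $m$ measurable subsets $X_i$ of the root. It answers $R$ by *opening* some atoms and choosing a real combination $g=\sum_i\alpha_i\mathbf 1_{X_i}$ such that

- $|g|\le1$ everywhere, and
- $g=\mathbf 1_R$ at every location of the root outside the annulus and the opened atoms.

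It returns the same combination of stored weights, corrected for the points in the opened atoms. The cost is one plus the number of opened atoms.

A region scheme may subtract, and it reads any number of stored sums for free. In return, it must open each atom where its formula disagrees with the query outside the annulus. `LASQ` belongs to both models: it adds the weights of in cubes and opens the atoms of critical cubes.

## 3 THE DATA STRUCTURE

The structure is built for a set $U$ of *hot* cubes of $Q_0$. Given predictions, we take $U=\{u:\hat f_u\ge n^{-1/2}\}$.

### 3.1 Cell lookup

For a dyadic cube $c$ that contains data, let $\operatorname{top}(c)$ be its only point, or else the smallest dyadic cube containing $S\cap c$. This is a node of $Q_0$.

**Lemma 8** (Cell lookup). *With $O(n)$ words, one can test in constant time whether a dyadic cube $c$ of side at least $2^{-b}$ contains data, and if so find $\operatorname{top}(c)$ and its weight.*

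Proof in Appendix A.1.

### 3.2 The answer table

**Definition 9** (Scale and key). The *scale* of a query with $w>0$ is the power of two $s\in[4w,8w)$. A cube is *small* for the query if its side is less than $s$. Let $\eta$ be the largest power of two not exceeding $\varepsilon/(32d)$. The *key* of the query consists of $s$ and of its center and radius, or its vertices, rounded down to multiples of $\eta s$.

The rounded region is within Hausdorff distance $(\sqrt d+1)\eta s\le\varepsilon s/16$ of $R$. Let $X$ be its closed $(\varepsilon s/16)$-neighborhood. Then $R\subseteq X\subseteq R^+$, so the weight of $X$ answers every query with this key.

For each $u\in U$, consider every scale with $\operatorname{side}(u)<s\le8\sqrt d\operatorname{side}(u)/\varepsilon$. A perfect hash table (Fredman et al., 1984) stores the answers for all keys of scale $s$ whose center or vertices lie within distance $s$ of $u$ and whose radius, if any, is at most $s$. A query is described by at most $d(d+1)$ numbers, so each hot cube contributes $O(\varepsilon^{-d(d+1)-1})$ entries. Preprocessing takes expected polynomial time; we do not optimize it.

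### 3.3 Query algorithm

```
Query(R):    if w > 0 and the key of R is in the table, return its entry
             return Resolve(root)

Resolve(y):  if y is in, return the weight of y
             if y is out, return 0
             total ← 0                                  ▷ y is expanded
             for each quadrant c of y that meets R:
                 c' ← smallest dyadic cube of side ≥ 2^(-b) containing c ∩ R
                 if c' contains data: total ← total + Resolve(top(c'))
             return total
```

The cube $c'$ is found in constant time from the bounding box of $c\cap R$. Passing to $c'$ skips a whole chain of non-critical cubes in one step.

## 4 ANALYSIS

This section states the main theorem and derives it from five lemmas, whose proofs are in Appendix A.

**Theorem 10** (Main result). *Under Assumptions 1 and 2, the following hold.*

*(a) For any predictions, the structure of Section 3 uses $O(n)$ words and correctly answers every ball or simplex query in time $O(\varepsilon^{1-d})$. On any workload, its expected time is $O(1+H_n(f,\hat f)/\log n)$. It is both a semigroup scheme and a region scheme, with the same bounds on storage and cost.*

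*(b) For every $0\le h\le\varepsilon^{1-d}\log n$, there are $n$ points and a workload of balls, of entropy at most $h$, on which every region scheme with storage $\rho n$ has expected cost $\Omega(1+h/\log n)$.*

*(c) Statement (b) also holds for simplices and semigroup schemes.*

*(d) For balls and semigroup schemes, it holds for $h\le\varepsilon^{(1-d)/2}\log n$ with the bound divided by $\log(2+h/\log n)$.*

**Cost of one query.** All but a constant number of critical cubes are small. If even one small critical cube is hot, the table answers the query.

**Lemma 11** (Counting critical cubes). *A query with $w=0$ has at most one critical cube. If $w>0$, then every stabbing cube has side at least $\varepsilon w/\sqrt d$, and at most $2^{d+1}$ critical cubes are not small. If all stabbing cubes have side at least $r$, then $|K(R)|=O(1+(w/r)^{d-1})$.*

**Lemma 12** (Only cold cubes are paid for). *For any hot set $U$, the algorithm is correct. Its time, and its cost in either model, is $O(1+|K(R)\setminus U|)$.*

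**Hard balls.** Stored regions span a space of limited dimension, which cannot approximate a randomly placed ball well. The volume of the error must be made up with opened atoms.

**Lemma 13** (Balls, region schemes). *For $1\le k\le\varepsilon^{1-d}$, there are $n$ points and a workload of balls with $O(k)$ critical cubes each, on which every region scheme with storage $\rho n$ has expected cost $\Omega(k)$.*

**Hard simplices.** A generator that covers many points of a thin query must be spread out, and then it fits inside few queries. Chazelle's argument loses $\log n$ in making all subsets spread out. On a thinned lattice, only polynomially many shapes of each volume matter around a given point, and the loss depends only on the thinning rate.

**Lemma 14** (Simplices, semigroup schemes). *Lemma 13 also holds for simplices and semigroup schemes.*

For balls in the semigroup model, the hard point set has a deeper quadtree.

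**Lemma 15** (Balls, semigroup schemes). *For $1\le k\le\varepsilon^{(1-d)/2}$, there are $n$ points and a workload of balls with $O(k\log 2k)$ critical cubes each, on which every semigroup scheme with storage $\rho n$ has expected cost $\Omega(k)$.*

*Proof of Theorem 10.* (a) The prediction budget gives $|U|\le C\sqrt n$, so the table has $O(\varepsilon^{-d(d+2)}\sqrt n)=O(n)$ entries. Every $u\notin U$ has $\min\{\log(1/\hat f_u),\log n\}\ge\frac12\log n$. Hence

$$\mathbb E\,|K(R)\setminus U|=\sum_{u\notin U}f_u\le\frac{2H_n(f,\hat f)}{\log n}.$$

Lemma 12 and $|K(R)|\le C$ give the claims.

(b)–(d) If $h/\log n$ is below a suitable constant, use a single query, which has entropy zero and cost at least one. Otherwise, note that a workload with at most $h/\log n$ critical cubes per query has entropy at most $h$. For a small constant $c$, apply Lemmas 13 and 14 with $k=ch/\log n$, and Lemma 15 with this value divided by $\log(2+h/\log n)$. □

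## 5 EXTENSIONS

Anonymous (2027, Theorem 11) learns predictions from about $n^\gamma$ queries and loses a factor $1/\gamma$. For the optimal cost, that factor is necessary as well as sufficient.

**Theorem 16** (Training queries). *Let $2\le M\le\sqrt n$, under Assumptions 1 and 2. From $M$ independent queries of a workload of entropy at most $h$, one can build a linear-space structure with expected query time $O(1+h/\log M)$. For $h\le\varepsilon^{1-d}\log M$, in the settings of Theorem 10(b) and (c), every rule that builds a scheme from $S$ and such a sample has expected cost $\Omega(1+h/\log M)$ on some instance of entropy at most $h$. Expectations include the sample.*

*Proof.* Let $U$ consist of the cubes that are critical for some training query. Then $|U|\le C\sqrt n$, and $\mathbb E|K(R)\setminus U|=\sum_uf_u(1-f_u)^M$. Cubes with $f_u\le M^{-1/2}$ contribute at most $2h/\log M$. For the others, $\log(1/f_u)\le\log n$ and

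$$(1-f_u)^M\le\ln(1/f_u)\exp\!\big(-(M-1)/\sqrt M\big)=O\big(\log(1/f_u)/\log M\big).$$

Lemma 12 gives the upper bound.

For the lower bound, let $k=ch/\log(2M)$ for a small constant $c$; the case $k<1$ is trivial. Draw $2M$ independent queries from the workload $\mathcal Q$ of Lemma 13 or 14. Let the true workload pick one of them by a uniform index. Every positive frequency is at least $1/(2M)$, so the entropy is $O(k\log2M)\le h$.

With probability at least $1/2$, the index of the test query did not occur in training. Given this event, the test query has law $\mathcal Q$ and is independent of the scheme, so its expected cost is $\Omega(k)$. Some choice of the $2M$ queries attains this average. □

**Theorem 17** (Exact simplex range searching). *For fixed $d\ge2$ and all $m\ge n$, there are $n$ points in $\mathbb R^d$ on which every semigroup scheme with storage $m$ for exact simplex queries ($R^+=R$) has worst-case cost*

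$$\Omega\!\left(\frac{n}{m^{1/d}\log(2m/n)}\right).$$

Proof in Appendix A.3. For $d\ge3$, this improves Chazelle's bound whenever $m=n^{1+o(1)}$.

**Remark 18** (Comparisons are not enough). Theorem 10(a) needs word operations. Query $2^h$ points of distinct weights uniformly, using balls of radius zero. The entropy is at most $h$, and by Shannon's theorem a binary decision tree needs $h$ tests on average. So for fixed $\varepsilon$, the bound of `LASQ` is the best possible function of the entropy among decision trees.

**Remark 19** (Scope). Our lower bounds do not cover arbitrary word-RAM structures, such as ones that exploit the numerical values of the weights. The logarithmic gap in Theorem 10(d) remains. Unlike `LASQ`, our upper bound does not cover general convex regions.

## A OMITTED PROOFS

In the lower bounds we fix the random choices of the scheme. We also assume that $k$ exceeds a suitable constant, since otherwise a single query with $w=0$ proves Lemmas 13–15.

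### A.1 The upper bound

*Proof of Lemma 8.* Interleave the coordinate bits of each point and sort the resulting strings. The points of $c$ are those with a given prefix. Belazzougui et al. (2010, Theorem 5) index $n$ strings of length $\ell$ in $O(n\sqrt\ell\log\ell)$ bits. Given a prefix of some stored string that fits in $O(1)$ words, their index returns the interval of ranks of all strings with that prefix in constant time.

Checking that the returned interval is valid and that its first point lies in $c$ decides whether $c$ contains data. The common prefix of the first and last points determines $\operatorname{top}(c)$. A perfect hash table stores the node weights. □

*Proof of Lemma 11.* Two distinct critical cubes cannot have the same intersection with $R^+$. If they did, they would be nested, and the child of the larger one towards the smaller one would be stabbing and contain that intersection. This settles $w=0$.

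Let $w>0$. A stabbing cube contains two points more than $\varepsilon w$ apart, which bounds its side. The set $R^+$ has diameter less than $s$, so it meets at most $2^d$ dyadic cells of side $s$. Assign to each critical cube that is not small the set of these cells that it contains. These sets are nonempty, distinct, and pairwise nested or disjoint. There are therefore at most $2^{d+1}$ of them.

A stabbing cube of side $r'<s$ lies within distance $\sqrt d\,r'$ of $\partial R$. Since $R$ is convex, this neighborhood has volume $O(w^{d-1}r')$ and holds $O((w/r')^{d-1})$ such cubes. Sum over dyadic $r'\ge r$. □

*Proof of Lemma 12.* A table entry is one stored region between $R$ and $R^+$, so it is correct and has constant cost in both models. Suppose the key is absent. By Lemma 11 and the construction of the table, no small critical cube is hot. Thus $|K(R)|\le2^{d+1}+|K(R)\setminus U|$, and this also holds for $w=0$.

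The nodes whose weights `Resolve` adds are disjoint, lie in $R^+$ and cover $S\cap R$. Each expansion takes constant time, so it remains to count expansions.

Charge an expanded cube $y$ to $\operatorname{crit}(y)$. The cubes charged to $u$ all contain $u$; let $y$ be the largest. If $y\ne u$, then $y\cap R\subseteq u$, so only one quadrant of $y$ meets $R$, and its cube $c'$ lies in $u$. Every visited node strictly inside $y$ then lies in $u$. Hence only $y$ and $u$ can be charged to $u$, and there are at most $2|K(R)|$ expansions.

For the region model, let $g$ be the indicator of the union of the added cubes. Given $c'$, take the smallest cube of $Q_0$ strictly containing it, and the quadrant that contains $c'$. The child cube in that quadrant, if any, is disjoint from $c'$ or equals $\operatorname{top}(c')$. So one atom contains all of $c'$ that is not passed on to a recursive call on a cube. Opening these atoms, at most $2^d$ per expansion, satisfies Definition 7. □

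### A.2 Balls and region schemes

Let $\Lambda$ be the power of two with $\Lambda^d\le n<(2\Lambda)^d$, and rescale the root to $[0,\Lambda)^d$. Fix an integer $1\le L\le\Lambda/8$. Let $\chi_v$ be the indicator of the ball $B(v,L)$, and let $I=[\Lambda/4,3\Lambda/4)^d$.

**Lemma 20** (Random balls are far from every small subspace). *If $V\subseteq L^2(\mathbb R^d)$ has dimension at most $\rho n$ and $v$ is uniform in $I$, then $\mathbb E\operatorname{dist}(\chi_v,V)^2=\Omega(L^{d-1})$.*

*Proof.* Let $\delta\le1/d$ be a positive constant chosen below, let $\tau=(\delta,0,\dots,0)$, and set

$$\psi_v=\sum_{i=0}^d(-1)^i\binom di\chi_{v+i\tau}.$$

Consider the chords of $B(v,L)$ parallel to $\tau$ that pass within distance $L/2$ of $v$. The initial segment of length $\delta$ of each chord lies in none of the shifted balls, so $\psi_v=1$ there. Hence $\|\psi_v\|^2\ge c_1\delta L^{d-1}$, where $c_1=c_1(d)>0$.

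The Fourier transform of a ball satisfies $|\hat\chi_0(\xi)|=O(L^{(d-1)/2}|\xi|^{-(d+1)/2})$ (Stein, 1993, Chapter VIII). The differencing multiplies it by a factor of modulus at most

$$\min\{2,\,2\pi\delta|\xi|\}^d=O\big((\delta|\xi|)^{(d+1)/2}\big).$$

Therefore $|\hat\psi_0|^2\le c_2\delta^{d+1}L^{d-1}$ everywhere, where $c_2=c_2(d)$. By Plancherel's theorem, every unit vector $\varphi$ satisfies

$$\int_{\mathbb R^d}\langle\psi_v,\varphi\rangle^2\,dv\le c_2\delta^{d+1}L^{d-1}.$$

Let $v'$ be uniform in the half of $I$ with first coordinate below $\Lambda/2$. This half has volume $\Lambda^d/2^{d+1}\ge n/2^{2d+1}$. Summing over an orthonormal basis of $V$, the projection of $\psi_{v'}$ onto $V$ has expected squared norm at most $2^{2d+1}\rho c_2\delta^{d+1}L^{d-1}$. Choose $\delta$ so that $2^{2d+1}\rho c_2\delta^d\le c_1/2$. Then

$$\mathbb E\operatorname{dist}(\psi_{v'},V)^2\ge c_1\delta L^{d-1}/2.$$

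Each $v'+i\tau$ lies in $I$ and has at most twice the density of $v$. By the triangle inequality and Cauchy–Schwarz, the left side is at most $2\cdot4^d\,\mathbb E\operatorname{dist}(\chi_v,V)^2$. □

*Proof of Lemma 13.* Let $S$ consist of all integer points of the root and enough other points of $(\frac12\mathbb Z)^d$ to reach size $n$. Every atom has volume at most one, and every cube of $Q_0$ has side at least one.

Put $L=\lfloor ck^{1/(d-1)}\rfloor$ for a small constant $c\le1/16$. Then $\varepsilon L\le c$, and $L\le\Lambda/8$ by Assumption 1. The query has radius $L$. Its center is a uniform $v\in I$, rounded down to a dyadic grid of mesh in $(\varepsilon/2,\varepsilon]$. By Lemma 11, it has $O(k)$ critical cubes.

Let $V$ be the span of the stored indicators. Suppose the scheme opens $t$ atoms and uses $g\in V$. Then $|g-\chi_v|\le2$. The two functions differ only in the opened atoms, in the annulus, and where rounding changed the ball. The last two sets have volume $O(\varepsilon L^d)$, so

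$$\operatorname{dist}(\chi_v,V)^2\le4t+O(cL^{d-1}).$$

For small enough $c$, Lemma 20 gives $\mathbb Et=\Omega(L^{d-1})=\Omega(k)$. □

### A.3 Simplices and semigroup schemes

Write $e=d-1$. In Lemmas 21 and 22, constants depend only on $d$.

A *frame of determinant $D\ge1$* is a tuple $v_1,\dots,v_e\in\mathbb Z^e$ with $|\det(v_1,\dots,v_e)|=D$ whose entries are all at most $D$ in absolute value. There are at most $(3D)^{e^2}$ such frames. The *box* of a frame is $\Pi=\{\sum_it_iv_i:|t_i|\le1\}$. It is covered by $3^e$ half-open fundamental cells of the lattice that the frame generates, so it contains at most $3^eD$ integer points.

**Lemma 21** (A thinned lattice). *For every integer $L\ge1$ and every $\sigma\in(0,1/2]$, there are $\lambda=O(\log(1/\sigma))$ and a set $X\subseteq[L]^e$ of size $\lceil\sigma L^e/2\rceil$ such that*

$$|X\cap(x+\Pi)|\le\lambda+3^d\sigma D$$

*for every $x\in X$ and every frame, where $\Pi$ is its box and $D$ its determinant.*

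*Proof.* Select each point of $[L]^e$ independently with probability $\sigma$. Fix a selected point $x$ and a frame, and let $Z$ count the other selected points in $x+\Pi$. Then $\mathbb E\,2^Z\le(1+\sigma)^{3^eD}\le2^{2\cdot3^e\sigma D}$. Markov's inequality gives

$$\Pr[Z\ge\lambda-1+3^d\sigma D]\le2^{1-\lambda-\sigma D}.$$

The sum over all frames is at most

$$2^{1-\lambda}\sum_{D\ge1}(3D)^{e^2}2^{-\sigma D}=O\big(2^{-\lambda}\sigma^{-e^2-1}\big),$$

which is at most $1/2$ for some $\lambda=O(\log(1/\sigma))$.

Delete every selected point at which some frame violates the bound. In expectation, at least $\sigma L^e/2$ points remain. Take an outcome with at least that many and discard the surplus. □

**Lemma 22** (Thin simplices). *Let $P=X\times[dL]$, with $X$ as in Lemma 21, and let $0\le\varepsilon\le1/L$. There are a constant $c_0\in(0,1]$ and a distribution of simplices of diameter $O(L)$, each meeting $P$, on which every semigroup scheme with storage $m\le c_0L^d$ has expected cost at least $\sigma L^e/(4\lambda)$.*

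*Proof. The queries.* Draw $a\in[0,1)^e$ and $\beta\in[0,L)$ uniformly and independently. For $(x,y)\in\mathbb R^e\times\mathbb R$, put $z=y-a\cdot x-\beta$. Fix a simplex that contains $[0,1]^d$ in its interior. The query is this simplex in the coordinates $(x/L,z)$, with the $(x,y)$-coordinates of its vertices rounded to a dyadic grid of small constant mesh.

The change of coordinates is $O(1)$-Lipschitz. Hence $R$ contains every point with $x\in[0,L]^e$ and $0\le z\le1$, and $R^+\subseteq\{|z|\le c_3\}$ for a constant $c_3\ge1$. In particular, $R$ contains the point $(x,\lceil a\cdot x+\beta\rceil)\in P$ in every column $x\in X$.

*One generator.* Fix a generator $G$ and a point $(x_0,y_0)\in G$. Consider the unit vectors together with all differences $x-x_0$ for $(x,y)\in G$. Among these, choose $v_1,\dots,v_e$ of largest absolute determinant $D_G\ge1$.

Each entry of $v_i$ is, up to sign, the determinant of $v_i$ and $e-1$ unit vectors. So the tuple is a frame. By Cramer's rule and maximality, every difference $x-x_0$ lies in its box. Thus $G$ meets at most $\lambda+3^d\sigma D_G$ columns.

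If $G\subseteq R^+$, then each $a\cdot v_i$ lies in an interval of length $4c_3$ determined by $G$. For a unit vector this is automatic. For $v_i=x-x_0$ it follows from $|y-y_0-a\cdot v_i|\le2c_3$. The map $a\mapsto(a\cdot v_i)_i$ multiplies volumes by $D_G$. Given $a$, the offset $\beta$ must lie in an interval of length $2c_3$. Therefore

$$\Pr[G\subseteq R^+]\le\frac{(4c_3)^d}{D_GL}.$$

*All generators.* If the query uses $t$ generators, then they meet every column, so

$$|X|\le\lambda t+\sum_{G\subseteq R^+}3^d\sigma D_G.$$

Taking expectations gives $|X|\le\lambda\,\mathbb Et+(12c_3)^d\sigma m/L$. For $c_0=(12c_3)^{-d}/4$, the last term is at most $\sigma L^e/4$, while $|X|\ge\sigma L^e/2$. □

Below we use that $|P|\le d\sigma L^d$ whenever $\sigma L^e\ge1$.

*Proof of Theorem 17.* Put $L=\lceil(m/c_0)^{1/d}\rceil$ and $\sigma=n/(dL^d)\le1/2$. If $\sigma L^e<1$, the claimed bound is $O(1)$ and holds trivially. Otherwise $|P|\le n$, and we pad $P$ with points outside all queries. Lemma 22 with $\varepsilon=0$ gives cost at least $n/(4dL\lambda)$, where $\lambda=O(\log(2m/n))$. □

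**Copies.** Suppose a set $P$ of at most $n$ points has a workload of expected cost at least $t$ against storage $4\rho|P|$. Enclose $P$ and all the sets $R^+$ in a cube whose side is a power of two. Place $J=\lfloor n/|P|\rfloor$ scaled copies of this cube in distinct cells of a dyadic grid, and put the remaining points in one further cell. Query a uniformly random copy.

A generator used in one copy lies inside that copy and is useless in all others. With total storage $\rho n$, at least half of the copies contain at most $2\rho n/J\le4\rho|P|$ generators. The expected cost is therefore at least $t/2$. Every stabbing cube lies in the cell of the queried copy or contains that cell.

*Proof of Lemma 14.* Take $\sigma=c_0/(4\rho d)$ and $L=\lfloor k^{1/e}\rfloor\le1/\varepsilon$. For large $k$ we have $\sigma L^e\ge1$, so $4\rho|P|\le c_0L^d\le n$. Since $\sigma$ and $\lambda$ are constants, Lemma 22 gives cost $\Omega(k)$, and taking copies preserves this.

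In the units of one copy, the points are at least distance one apart. Stabbing cubes thus have side $\Omega(1)$, and Lemma 11 gives $O(L^e)=O(k)$ critical cubes. □

### A.4 Balls and semigroup schemes

*Proof of Lemma 15. The instance.* Again let $e=d-1$. For a small constant $c$, set

$$L=\lfloor ck^{1/e}\rfloor,\qquad A=\lceil2^{e+3}e\rho\rceil L,\qquad B=2eAL,\qquad Y=2eA^2.$$

For each $x\in[L]^e$ and $y\in Y+[2B]$, the set $P$ has a point labeled $(x,y)$ at position $(x,\sqrt{y-|x|^2})$. Thus $|P|=2BL^e\le n$. For uniform $a\in[A]^e$ and $\beta\in Y+[B]$, query the ball with center $(a,0)$ and squared radius $|a|^2+\beta+\frac14$.

The squared distance from the point $(x,y)$ to the center is the integer $|a|^2+y-2a\cdot x$. So the point lies in the ball exactly when $y-2a\cdot x\le\beta$. All heights, radii and distances to centers are $\Theta(A)$. Hence the points are at distance $\Omega(1/A)$ from each other and from every query sphere.

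For small $c$, the product $\varepsilon A^2$ is small, so every annulus is empty. Rounding heights and radii to a sufficiently fine dyadic grid of mesh $\Theta(1/A)$ preserves the memberships, the separations and the empty annuli.

*Cost.* Call a point *tight* for a query if $y-2a\cdot x=\beta$. Every query has $L^e$ tight points. Fix a generator $G$, and let $F_a$ be the set of its points that maximize $y-2a\cdot x$. For each $a$, at most one $\beta$ gives a query that contains $G$ and has a tight point in $G$. The tight points of $G$ are then exactly $F_a$.

If $(x,y)\in F_a$ and $(x',y')\in F_{a'}$, adding the two maximality inequalities gives $(a-a')\cdot(x-x')\le0$. Hence $x-a=x'-a'$ forces $x=x'$, $a=a'$ and $y=y'$. The vector $x-a$ takes at most $(A+L)^e$ values, so

$$\sum_a(|F_a|-1)\le(A+L)^e-A^e\le eL(2A)^{e-1}.$$

A query needs at least $L^e$ generators, less the number of tight points that each used generator covers beyond its first. Average over the $A^eB$ queries. With $m\le4\rho|P|=8\rho BL^e$, the expected cost is at least

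$$L^e-\frac{m\,eL(2A)^{e-1}}{A^eB}\ \ge\ L^e\Big(1-\frac{2^{e+2}e\rho L}{A}\Big)\ \ge\ \frac{L^e}2.$$

Taking copies gives $n$ points and expected cost $\Omega(k)$.

*Critical cubes.* A small stabbing cube has side $r$ between $\Omega(1/A)$ and $O(A)$. It contains a point of the queried copy within distance $\sqrt d\,r$ of the sphere. Along a column $x$, the distance to the center grows at rate $\Omega(1)$ with height. Such points therefore lie on a segment of length $O(r)$ in that column, which meets $O(1)$ dyadic cubes of side $r$.

There are $L^e$ columns and $O(\log A)$ side lengths. Lemma 11 bounds the critical cubes that are not small, so the total is $O(k\log2k)$. □
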